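# DIFFERENTIALLY PRIVATE CYCLE COUNTING: SHORT PROOFS BY EDGE THINNING AND PATH COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each edge of an $n$-vertex graph is reported through its own $\varepsilon$-private channel. Anonymous (2026) proved that counting $k$-cycles then costs root mean squared error (RMSE) $\Omega(n^{k-1}/\varepsilon)$. For $k=5$ they also showed that, on their hard random graphs, a noisy copy of the squared adjacency matrix breaks this bound once its noise level $\sigma$ falls below $\widetilde\Theta(n/\varepsilon)$. We give short, elementary proofs of both results.

For the lower bound, we delete each edge with probability about $1/(\varepsilon n)$ and apply Cauchy–Schwarz once. This needs no concentration of the cycle count, information inequality or hypothesis test. For the threshold, we replace spectral deflation by an explicit function of two averages of the noisy matrix. Its RMSE is $O(n^3\sigma+n^{5/2})$ throughout the original parameter range, with no logarithms and only a variance assumption on the independent noise entries.

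## 1 INTRODUCTION

How accurately short cycles can be counted under edge differential privacy depends on what the analyzer receives. Anonymous (2026), which we call *the source*, determines the rate when every edge is randomized separately. We write S5 for its Theorem 5, and similarly for its other theorems.

We take its main theorem to be the per-edge lower bound S5, together with the refinement S7. The refinement locates the noise level at which an additional view of the *wedge matrix* $W=A^2$ defeats the bound.

The source proves S5 by testing between two random graphs. The Margulis–Russo formula separates their mean counts, and Efron–Stein and Chebyshev show that the counts concentrate. A strong data-processing inequality and Pinsker's inequality bring the transcripts close, and Le Cam's method finishes the argument. The upper bound in S7 rests on fifteen further lemmas, involving random-matrix norms, quadratic forms and second-order perturbation of an eigenpair.

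Two observations shorten these proofs. First, a graph can be compared with a random subgraph of itself. The two counts are then ordered and only their mean difference matters. Second, the 5-cycle count of a dense random graph is determined, up to $O(n^{5/2})$, by its numbers of two-edge and four-edge paths. Both can be read from $W$ to the precision needed.

**Contributions.**

- **Per-edge lower bound.** One inequality, valid for every graph (Lemma 1), gives both the worst-case and the random-graph forms of S5. It allows $\varepsilon\le1$ in place of $\varepsilon\le\varepsilon_0(k)$.
- **Wedge-noise threshold.** The same argument and a coupling of two Gaussians give the lower side of S7. A second-order expansion in four scalars gives the upper side.
- **Separation.** Noisy degrees alone achieve the source's $\sqrt n$ gain over per-edge protocols, for every $k$.

**Results and scope.** All proofs are complete, and none invokes a lemma of the source. We attain the rate in S7(ii) with a different estimator and do not reanalyze spectral deflation. We do not treat S1–S4, which concern the parity split and worst-case shuffle estimators.

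| Source result | Here | Change in the statement |
|---|---|---|
| S5 and its tightness | Thm. 1 | all $\varepsilon\le1$; explicit worst-case constant |
| S7(i) | Thm. 2(i) | every $k\ge3$ |
| S7(ii) and S6 | Thm. 2(ii) | no logarithms, tail assumptions, diagonal or transcript |
| Separation in Corollary 1 | Cor. 1 | every $k$; pure privacy; one integer per user |

## 2 PRELIMINARIES

**Graph notation.** Graphs have vertex set $[n]$, adjacency matrix $A$ and wedge matrix $W=A^2$. Fix $k\ge3$ and assume $n\ge2k$ and $0<\varepsilon\le1$. Let $N(G)=N_k(G)$ be the number of simple, not necessarily induced, $k$-cycles in $G$. Put $M_k=N_k(K_n)=\Theta(n^k)$. We call $G$ *dense* if all its degrees are at least $n/2$.

**Trust model.** A non-interactive *per-edge $\varepsilon$-local protocol* assigns to each vertex pair $e$ two laws $Q_e^0,Q_e^1$, each at most $\exp(\varepsilon)$ times the other. The transcript $T=(Y_e)$ has independent coordinates $Y_e\sim Q_e^{A_e}$ given the graph. An estimator $\widehat N$ is any function of the analyzer's observations and of independent coins, which we suppress. Its RMSE on a fixed graph is
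$$R(G)=\mathbb E\big[(\widehat N-N(G))^2\big]^{1/2}.$$

**Hard family.** As in the source, $\mu_\pm=G(n,\frac12\pm\gamma)$ with $\gamma=\Theta(1/(\varepsilon n))$ and $\gamma\le\frac14$. The risk on this family is
$$R_\mu=\max_\pm\ \mathbb E_{G\sim\mu_\pm}\big[R(G)^2\big]^{1/2}.$$
Any fixed constants are allowed in the definition of $\gamma$. Implied constants below may depend on them and on $k$.

## 3 THE PER-EDGE LOCAL LOWER BOUND

**Theorem 1** (Per-edge lower bound and tightness)**.** *In the per-edge $\varepsilon$-local model:*

*(i) If $\varepsilon\ge1/n$, every estimator has, on some dense graph $G$,*
$$R(G)\ \ge\ \frac{N_k(K_{\lfloor n/2\rfloor})}{4\varepsilon n}=\Omega(n^{k-1}/\varepsilon).$$

*(ii) Every estimator has $R_\mu=\Omega(n^{k-1}/\varepsilon)$.*

*(iii) If $\varepsilon\ge n^{-(k-2)/(2k-2)}$, the debiased randomized-response plug-in has $R(G)=O(n^{k-1}/\varepsilon)$ on every graph.*

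Both lower bounds are instances of the following lemma.

**Lemma 1** (Thinning)**.** *Fix graphs $H\subseteq G$ and $\theta\in[0,1]$. Form $G'$ from $G$ by deleting each edge of $H$ independently with probability $\theta$. With $\Lambda=\exp(\theta^2\varepsilon^2n^2)$, every estimator satisfies*
$$\theta N(H)\le\Lambda R(G)+\mathbb E\,R(G').$$

*Proof.* Let $T,T'$ be transcripts of $G,G'$. The ratio $r_e=dQ_e^0/dQ_e^1$ has mean $1$ under $Q_e^1$, and privacy gives $|r_e-1|\le\exp(\varepsilon)-1\le2\varepsilon$.

Averaged over the deletions, the coordinates of $T'$ are independent, with law $(1-\theta)Q_e^1+\theta Q_e^0$ for $e\in H$. So the law of $T'$ has density $L=\prod_{e\in H}(1+\theta(r_e-1))$ with respect to that of $T$, and
$$\mathbb E\,L(T)^2\le(1+4\theta^2\varepsilon^2)^{n^2/2}\le\Lambda^2 .$$
By Cauchy–Schwarz, every function $f$ satisfies
$$\mathbb E|f(T')|\le\Lambda\,\mathbb E[f(T)^2]^{1/2}.\tag{1}$$

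Each $k$-cycle of $H$ is destroyed with probability at least $\theta$, and no cycle is created. Hence
$$\theta N(H)\le\mathbb E[N(G)-N(G')]\le\mathbb E|N(G)-\widehat N(T')|+\mathbb E|\widehat N(T')-N(G')| .$$
The first term on the right is at most $\Lambda R(G)$ by (1). The second is at most $\mathbb E\,R(G')$. □

*Proof of Theorem 1.* (i) Take $G=K_n$, let $H$ be a clique on $\lfloor n/2\rfloor$ vertices, and set $\theta=1/(\varepsilon n)$. Then $G$ and every possible $G'$ are dense, and $\Lambda+1<4$.

(ii) Draw $G\sim\mu_+$, take $H=G$, and set $\theta=2\gamma/(\frac12+\gamma)=\Theta(1/(\varepsilon n))$. Then $G'\sim\mu_-$ and $\Lambda=O(1)$. Averaging Lemma 1 over $G$ gives $\theta\,2^{-k}M_k\le(\Lambda+1)R_\mu$.

(iii) This is the standard variance count. Let $Y_e$ be the bit $A_e$, flipped with probability $1/(1+\exp\varepsilon)$ (Warner, 1965). Then
$$\widehat A_e=\frac{(\exp(\varepsilon)+1)Y_e-1}{\exp(\varepsilon)-1}$$
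has mean $A_e$ and absolute value at most $3/\varepsilon$. The plug-in $\sum_C\prod_{e\in C}\widehat A_e$, summed over the $k$-cycles of $K_n$, is therefore unbiased.

Two summands sharing $j$ edges have covariance $0$ if $j=0$, and $O(\varepsilon^{-2j})$ otherwise. If $0<j<k$, the shared edges form a forest, so the cycles share at least $j+1$ vertices. The variance is thus
$$O\Big(\sum_{j=1}^{k-1}\frac{n^{2k-j-1}}{\varepsilon^{2j}}+\frac{n^k}{\varepsilon^{2k}}\Big).$$
The hypothesis says that the last term is at most $n^{2k-2}/\varepsilon^2$. It also implies $n\varepsilon^2\ge1$, which gives the same bound for each of the other terms. □

## 4 THE WEDGE-NOISE TRANSITION

Now the analyzer also receives $\widehat W=W+E$, where $E$ is symmetric and independent of $(G,T)$.

**Theorem 2** (Wedge-noise transition)**.**

*(i) There is a constant $C$ such that, if the entries $E_{ij}$, $i\le j$, are i.i.d. Gaussian with standard deviation $\sigma\ge Cn/\varepsilon$, then both $\Omega(n^{k-1}/\varepsilon)$ bounds of Theorem 1 hold for all estimators based on $(T,\widehat W)$.*

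*(ii) Suppose instead that the entries $E_{ij}$, $i<j$, are independent and centered, with variance at most $\sigma^2$. On $G(n,p)$, uniformly in $p\in[\frac14,\frac34]$, the estimator (3) below satisfies*
$$\mathbb E\big[(\widehat N_5-N_5)^2\big]^{1/2}=O\big(n^{5/2}+n^3\sigma+n^{3/2}\sigma^2\big).$$

S7(ii) assumes $\sigma\le cn/\varepsilon$ and $\varepsilon\ge n^{-1/4}$. There $\sigma=O(n^{5/4})$, so part (ii) gives $R_\mu=O(n^3\sigma+n^{5/2})$. This implies the source's bound $\widetilde O(n^3\sigma+n^{5/2}\sigma_d+n^{5/2}/\varepsilon)$, in which $\sigma_d$ is the diagonal noise level. The case $\sigma=0$ gives S6 without its factor $1/\varepsilon$.

For $\varepsilon\ge n^{-1/2}$, any $\sigma=o(n/\varepsilon)$ yields $R_\mu=o(n^4/\varepsilon)$. The Gaussian threshold is therefore $\Theta(n/\varepsilon)$, with no logarithmic gap.

*Proof idea.* For (i), thinning moves $W$ by about $n/\varepsilon$ in Frobenius norm, and the noise hides a shift of this size. For (ii), we expand the densities of the 5-cycle and of two paths in centered edge variables and compare coefficients. The full proofs are in Appendices A.1–A.3.

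**The path estimator.** For a symmetric matrix $Z$, define two averages over tuples of distinct indices:
$$S_2(Z)=\frac{\operatorname{avg}_{i,j}Z_{ij}}{n-2},\qquad S_4(Z)=\frac{\operatorname{avg}_{i,j,l}Z_{ij}Z_{jl}}{(n-3)(n-4)} .$$
Put
$$h(\rho)=\frac{\rho^3+2\rho^4}{n-4}+\frac{\rho^3}{(n-3)(n-4)},\qquad
\Phi(\rho,s)=\tfrac52\rho\big(s-h(\rho)\big)-\tfrac32\rho^5+\frac{5\rho^4(1-\rho)}{n^2}.\tag{2}$$
Clip $S_2(\widehat W)$ to $[0,1]$, let $\hat\rho$ be its square root, and output
$$\widehat N_5=M_5\,\Phi\big(\hat\rho,S_4(\widehat W)\big).\tag{3}$$
The estimator reads only the off-diagonal entries of $\widehat W$. It does not use $T$, $p$ or $\sigma$.

The source's shuffle protocol releases $W$ with $\sigma=\widetilde O(\sqrt n/\varepsilon)$, using the mechanism of Fang & Yi (2025). Applying (3) to that release recovers the rate $\widetilde O(n^{7/2}/\varepsilon)$ of its Corollary 1. The protocol also releases noisy degrees, and these already suffice.

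**Corollary 1** (Separation from degrees alone)**.** *For every $k\ge3$, there is a one-round protocol with $R_\mu=O(n^{k-3/2}/\varepsilon)$ in which each vertex sends only a noisy degree. It is $\varepsilon$-edge-differentially private on all graphs, with or without a shuffler. It thus beats every per-edge protocol on $\mu_\pm$ by a factor $\Omega(\sqrt n)$.*

The proof is in Appendix A.4.

**Remark 1** (Scope of the separation)**.** As in the source, these upper bounds average over the random graph and make no worst-case claim. Corollary 1 shows that the $\sqrt n$ gain on $\mu_\pm$ needs no shuffling. It is enough that a vertex may sum its bits before adding noise.

## 5 RELATED WORK

**Local-DP graph counting.** The statements reproved here and the family $\mu_\pm$ are due to Anonymous (2026). Our proof of Theorem 1(iii) is their count in covariance form, and Eden et al. (2023) carried it out earlier for triangles. The source's proof of S7(i) also bounds the change in $W$ under a monotone coupling, there between posterior laws.

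When each vertex randomizes its whole adjacency row, Eden et al. prove a non-interactive $\Omega(n^2)$ bound for triangles. Suppakitpaisarn et al. (2025) prove $\Omega(n^{k-1})$ for cliques and $\Omega(n^{k-3/2})$ for cycles. Chen & Peng (2026) show that, with interaction and fixed $\varepsilon$, the optimal worst-case error for a $k$-vertex pattern is of order $n^{k-3/2}$. These bounds concern larger protocol classes and do not give S5.

**Lower-bound methods.** The closest ancestor of Lemma 1 is the argument of Beimel et al. (2008) for private sums of $m$ bits. They compare the all-zero input with independent bits of mean about $1/(\varepsilon\sqrt m)$. We make the corresponding perturbation around an arbitrary graph, which lets us handle a nonlinear count and then average over $\mu_+$. Transferring risk through the second moment of a likelihood ratio, as in (1), is classical (Chapman & Robbins, 1951; Brown & Low, 1996).

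**Subgraph counts in random graphs.** Lemma 2 below is the known orthogonal expansion of subgraph counts (Janson & Nowicki, 1991; Janson, 1994), and we include its short proof. The dominance of the edge count, used in Corollary 1, belongs to the same theory. Goldschmidt et al. (2020) predict general subgraph deviations from those of two-edge paths and triangles. Lemma 3 is a relation of this kind for $C_5$, at the finer precision that S7 requires.

## 6 CONCLUSION

Deleting a $1/(\varepsilon n)$ fraction of the edges destroys at least that fraction of the cycles in expectation, while the likelihood ratio of the transcripts stays bounded in $L^2$. This proves the per-edge lower bound. On the hard family, the 5-cycle count is nearly a function of two path counts, which gives the upper side of the wedge-noise threshold. The source's conjectures on restricted shuffle protocols are not addressed by these arguments.

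## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and no claim relies on simulation.

## A TECHNICAL APPENDIX

### A.1 Proof of Theorem 2(i)

The total variation distance between $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ is $\Pr[|g|\le\|a-b\|_2/(2\sigma)]$, where $g$ is a standard normal variable. The two laws can therefore be coupled to differ with probability at most $\|a-b\|_2/(2\sigma)$.

Choose $G,H,\theta$ as in the proof of Theorem 1(i) or (ii). Let $\mathcal R$ be the corresponding risk, that is, the maximum over dense graphs or $R_\mu$. Let $G',T'$ be as in Lemma 1, let $W'$ be the wedge matrix of $G'$, and put $D=N(G)-N(G')\ge0$. In both cases
$$\theta=\Theta(1/(\varepsilon n)),\qquad\Lambda=O(1),\qquad\mathbb ED=\Omega(n^{k-1}/\varepsilon).$$

Given $(G,G')$, and independently of $T'$, couple $Z\sim W+E$ with $Z'\sim W'+E$ so that they differ with probability at most $\|W-W'\|_F/(2\sigma)$. Then
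$$D\,\mathbf 1[Z=Z']\le|N(G)-\widehat N(T',Z)|+|\widehat N(T',Z')-N(G')| .$$
Given $G$, the matrix $Z$ is independent of $T'$. Applying (1) with $G$ and $Z$ fixed, and then averaging, bounds the mean of the first term by $\Lambda\mathcal R$. Given $G'$, the pair $(T',Z')$ has the law of an observation of $G'$, so the second term has mean at most $\mathcal R$. Hence
$$(\Lambda+1)\mathcal R\ \ge\ \mathbb ED-\frac{\mathbb E\big[D\,\|W-W'\|_F\big]}{2\sigma}.\tag{4}$$

Let $b_i$ be the number of deleted edges at vertex $i$, and put $B=(\frac1n\sum_ib_i^2)^{1/2}$.

- Each edge lies in at most $n^{k-2}$ cycles, so $D\le n^{k-2}\sum_ib_i\le n^{k-1}B$.
- Since $0\le W_{ij}-W'_{ij}\le b_i+b_j$, we have $\|W-W'\|_F\le2nB$.
- Given $G$, each $b_i$ is binomial with at most $n$ trials, so $\mathbb EB^2\le\theta n+\theta^2n^2=O(\varepsilon^{-2})$.

The term subtracted in (4) is therefore $O(n^k/(\varepsilon^2\sigma))=O(n^{k-1}/(C\varepsilon))$. For large $C$ it is at most $\frac12\mathbb ED$. □

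### A.2 Five-cycles from path densities

**Setup and notation.** Let $G\sim G(n,p)$ with $p\in[\frac14,\frac34]$. The variables $X_e=A_e/p-1$ are independent, centered and bounded by $3$.

Let $F$ be a fixed graph with $|F|$ edges and $v(F)$ vertices, none of them isolated. Averaging over injections $\phi:V(F)\to[n]$, set
$$t(F)=\operatorname{avg}_\phi\prod_{e\in F}A_{\phi(e)},\qquad x_F=\operatorname{avg}_\phi\prod_{e\in F}X_{\phi(e)},\qquad x_\varnothing=1 .$$
Thus $N_k=M_k\,t(C_k)$. We write $P_j$ for the path with $j$ edges.

Write $U=O_*(a)$ if $\mathbb E[|U|^r]^{1/r}=O_r(a)$ for every fixed $r\ge1$. Such bounds multiply, by Cauchy–Schwarz. Write $U\approx V$ if $U-V=O_*(n^{-5/2})$.

**Lemma 2** (Centered expansion)**.** *We have $t(F)/p^{|F|}=\sum_{J\subseteq F}x_J$, where $J$ runs over edge subsets, and $x_J=O_*(n^{-v(J)/2})$.*

*Proof.* For the identity, substitute $A_e=p(1+X_e)$ and expand.

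For even $r$, the moment $\mathbb Ex_J^r$ is an average of bounded terms over $\Theta(n^{rv(J)})$ tuples of $r$ injections. If some vertex lies in exactly one of the $r$ images, then an edge at that vertex occurs exactly once, and the term vanishes. Each remaining tuple uses at most $rv(J)/2$ vertices, so there are $O(n^{rv(J)/2})$ of them. □

**Lemma 3** (Cycle–path relation)**.** *Let $\rho=t(P_2)^{1/2}$. Then $\rho=p+O_*(1/n)$, and $t(F)=\rho^{|F|}+O_*(n^{-3/2})$ for every fixed $F$. Moreover,*
$$t(C_5)\approx\tfrac52\rho\,t(P_4)-\tfrac32\rho^5+\frac{5\rho^4(1-\rho)}{n^2}.$$

*Proof.* Let $x,y,z,w$ denote $x_J$ for $J=P_1,P_2,P_3$ and two disjoint edges, respectively. By Lemma 2,
$$x=O_*(n^{-1}),\qquad y=O_*(n^{-3/2}),\qquad z,w=O_*(n^{-2}).$$
Every other nonempty edge subset of $C_5$ or $P_4$ spans five vertices, so its term is $\approx0$. Every product of two or more of $x,y,z,w$, other than $x^2$, is also $\approx0$. Counting edge subsets gives
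$$\begin{aligned}
\rho^2/p^2&=1+2x+y,\\
t(P_4)/p^4&\approx1+4x+3y+2z+3w,\\
t(C_5)/p^5&\approx1+5x+5y+5z+5w .
\end{aligned}$$

For fixed $\alpha>0$, we have $(1+s)^\alpha=1+\alpha s+\binom\alpha2s^2+O(|s|^3)$ uniformly on $[-1,15]$, by Taylor's theorem near $0$ and boundedness elsewhere. Taking $s=\rho^2/p^2-1=2x+y$ gives
$$\rho/p\approx1+x+\tfrac12y-\tfrac12x^2,\qquad\rho^5/p^5\approx1+5x+\tfrac52y+\tfrac{15}2x^2 .$$
In particular $\rho=p+O_*(1/n)$. Both $t(F)$ and $\rho^{|F|}$ equal $p^{|F|}(1+|F|x)+O_*(n^{-3/2})$, which proves the second claim.

Multiplying the expansions of $\rho$ and $t(P_4)$ gives
$$\rho\,t(P_4)/p^5\approx1+5x+\tfrac72y+2z+3w+\tfrac72x^2 .$$
The coefficients of $1,x,y,z$ now cancel in the combination
$$t(C_5)-\tfrac52\rho\,t(P_4)+\tfrac32\rho^5\approx\tfrac52p^5(x^2-w).\tag{5}$$

It remains to evaluate $x^2-w$. With $m=\binom n2$, the quantity $x^2$ is the average of $X_eX_f$ over all $m^2$ ordered pairs $(e,f)$. A fraction $1/m$ of these have $e=f$, a fraction $O(1/n)$ share exactly one vertex, and the rest are disjoint. Since $X_e^2=\frac{1-p}p+\frac{1-2p}pX_e$,
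$$x^2-w=\frac1m\Big(\frac{1-p}p+\frac{1-2p}p\,x-w\Big)+O(1/n)\,(y-w)\approx\frac{2(1-p)}{pn^2}.$$
So the right side of (5) is $\approx5p^4(1-p)/n^2\approx5\rho^4(1-\rho)/n^2$. □

### A.3 Proof of Theorem 2(ii)

**Exact wedges.** By definition, $S_2(W)=t(P_2)=\rho^2$. For distinct $i,j,l$, the product $W_{ij}W_{jl}$ counts walks $i,a,j,b,l$ with $a\notin\{i,j\}$ and $b\notin\{j,l\}$. The $(n-2)^2$ choices of $(a,b)$ fall into four classes.

| Choice of $(a,b)$ | Number | Graph traced |
|---|---|---|
| distinct, both outside $\{i,j,l\}$ | $(n-3)(n-4)$ | $P_4$ |
| $a=b$ | $n-3$ | the star $K_{1,3}$ |
| exactly one of $a=l$ and $b=i$ | $2(n-3)$ | a triangle with a pendant edge, $K_3^+$ |
| $a=l$ and $b=i$ | $1$ | $K_3$ |

Averaging over $i,j,l$ and using $t(F)=\rho^{|F|}+O_*(n^{-3/2})$, we obtain
$$S_4(W)=t(P_4)+\frac{t(K_{1,3})+2t(K_3^+)}{n-4}+\frac{t(K_3)}{(n-3)(n-4)}\approx t(P_4)+h(\rho).$$
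By Lemma 3 and (2),
$$t(C_5)\approx\Phi\big(\rho,S_4(W)\big).\tag{6}$$

**Noisy wedges.** Put $\Delta_j=S_j(\widehat W)-S_j(W)$ for $j=2,4$, and fix the graph. Both $\Delta_2$ and $\Delta_4$ contain $O(n^2)$ linear terms $E_{ij}$, with coefficients $O(n^{-3})$. The only other terms are $O(n^3)$ products $E_{ij}E_{jl}$ of distinct entries in $\Delta_4$, with coefficients $O(n^{-5})$. Distinct multilinear monomials in independent centered variables are orthogonal, so
$$\mathbb E\Delta_2^2+\mathbb E\Delta_4^2=O\big(\sigma^2n^{-4}+\sigma^4n^{-7}\big).\tag{7}$$

Since $\rho,\hat\rho\in[0,1]$ and $0\le S_4(W)\le2$, formula (2) gives
$$\big|\Phi(\hat\rho,S_4(\widehat W))-\Phi(\rho,S_4(W))\big|=O\big(|\Delta_4|+|\hat\rho-\rho|\big).$$
If $\rho\ge\frac18$, then $|\hat\rho-\rho|\le8|\hat\rho^2-\rho^2|\le8|\Delta_2|$. Otherwise $8|\rho-p|\ge1\ge|\hat\rho-\rho|$. In either case
$$|\hat\rho-\rho|\le8|\Delta_2|+(8|\rho-p|)^3=8|\Delta_2|+O_*(n^{-3}).$$

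Together with (6) and (7), this shows that $\Phi(\hat\rho,S_4(\widehat W))$ estimates $t(C_5)$ with RMSE $O(n^{-5/2}+\sigma n^{-2}+\sigma^2n^{-7/2})$. Multiplying by $M_5\le n^5$ completes the proof. □

### A.4 Proof of Corollary 1

Each vertex sends its degree plus independent integer noise with law $\Pr[z]\propto\exp(-\varepsilon|z|/2)$. This noise is centered and has variance $O(\varepsilon^{-2})$. Changing one edge moves two degrees by one each, so the probability of any vector of reports changes by a factor of at most $\exp(\varepsilon)$. This proves privacy.

Let $\hat p$ be the sum of the reports divided by $n(n-1)$ and clipped to $[0,1]$. It is unaffected by shuffling, and it estimates $t(P_1)$ with RMSE $O(n^{-3/2}/\varepsilon)$.

By Lemma 2, both $t(C_k)$ and $t(P_1)^k$ equal $p^k(1+kx_{P_1})+O_*(n^{-3/2})$. The map $s\mapsto s^k$ is $k$-Lipschitz on $[0,1]$, so $M_k\hat p^{\,k}$ estimates $N_k$ with RMSE $O(n^{k-3/2}/\varepsilon)$ under either prior. The comparison with per-edge protocols is Theorem 1(ii). □
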